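\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\PP}{\ensuremath{\mathrm{PP}}}
\newcommand{\pspace}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\nb}{\bar{\beta}}
\newcommand{\test}{\ensuremath{\mathsf{test}}}
\newcommand{\pick}{\ensuremath{\mathsf{pick}}}
\newcommand{\nt}{\ensuremath{\mathsf{not}}}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabularx}{0.95\textwidth}{@{}lX@{}}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\
\midrule
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\
\bottomrule
\end{tabularx}\end{center}}

\title{Farsighted Control by Deleting Players from\\
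Weighted Majority Games Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control by deleting players asks whether a given player's power in a weighted
voting game can be changed, or preserved, by removing other players. For the
standard power indices this problem lies in $\np^{\PP}$, and several of its
variants are complete for that class. These results assume that the remaining
players accept the new game. In the coalition formation model of Acemoglu,
Egorov, and Sonin they need not: A majority may delete the other players, and it
does so if it is safe from being split in turn. We determine the complexity of
this model for the simple majority quota and weights given in binary. Deciding
whether a coalition is self-enforcing and deciding whether a player belongs to
the ultimate ruling coalition are both $\pspace$-complete. The same holds if the
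players care about their probabilistic Penrose--Banzhaf, normalized
Penrose--Banzhaf, or Shapley--Shubik index instead of their share of the weight.
When power is evaluated after the players' own deletions, control by deleting
players is $\pspace$-complete for all four measures and all five standard goals,
even if only one player may be deleted.
\end{abstract}

\section{Introduction}

Weighted voting games (WVGs) are the standard model of bodies whose members have
unequal numbers of votes, such as councils of states and shareholder meetings.
A member's influence in such a body is measured by a power index, most often by
one of the two Penrose--Banzhaf indices~\cite{pen,ban,ds} or by the
Shapley--Shubik index~\cite{ss}.

How hard it is to tamper with this influence has been studied for changes of the
quota~\cite{zfbe} and for merging and splitting players~\cite{abep,rr-false}.
Rey and Rothe~\cite{rr-control} initiated the study of control by adding or
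deleting players, where a chair wants to increase, nondecrease, decrease,
nonincrease, or maintain a distinguished player's power. They observed an
$\np^{\PP}$ upper bound. Kaczmarek and Rothe introduced a variant in which the
quota changes proportionally~\cite{kr-quota}. For a fixed quota, they proved
$\np^{\PP}$-completeness for adding players~\cite{kr-add} and, for three goals
and the probabilistic Penrose--Banzhaf index, for deleting
players~\cite{kr-del}. Their motivation for the latter result is to obtain
barriers to control that are out of reach of SAT solvers.

In these problems, nothing happens after the chair has acted. But if deleting
players is a way to gain power, a body that decides on its own membership will
use it too. Suppose that five players with weights $3$, $4$, $5$, $10$, and $20$
vote by simple majority, and that the chair wants to help the player of
weight~$10$. Deleting the heaviest player raises her probabilistic
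Penrose--Banzhaf index from $1/8$ to~$3/4$. Now, however, the three small
players form a majority, and each of them gains by expelling her. They have
nothing to fear afterwards: None of them will help to expel another, since the
lighter of the last two players would be powerless. The chair's favorite thus
ends up with nothing.

This reasoning is captured by the model of coalition formation of Acemoglu,
Egorov, and Sonin~\cite{aes08}, from whose work the weights above are adapted.
They call a coalition \emph{self-enforcing} if it has no proper subcoalition
that is both winning in it and self-enforcing. For generic weights, they show
that the lightest self-enforcing winning coalition, the \emph{ultimate ruling
coalition}, is singled out both by a set of axioms and by the subgame-perfect
equilibria of a dynamic elimination game. A chair who faces such players must be
able to predict this coalition. To our knowledge, the complexity of doing so has
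not been determined.

We settle it for the simple majority quota and weights in binary. Recognizing
self-enforcing coalitions is $\pspace$-complete, and so is deciding whether the
heaviest player belongs to the ultimate ruling coalition
(Theorem~\ref{thm:share}). The players in~\cite{aes08} care about their share of
the total weight. We prove the same result for players who care about their
probabilistic Penrose--Banzhaf, normalized Penrose--Banzhaf, or Shapley--Shubik
index (Theorem~\ref{thm:index}). This needs a further argument, because a
player's index can drop when others are deleted. We then show that a chair who
anticipates the players' reaction faces a $\pspace$-complete problem for each of
the four measures and each of the five goals, even if she may delete only one
player (Theorem~\ref{thm:control}).

Our control problems differ from those in~\cite{rr-control,kr-del}, whose
$\np^{\PP}$ upper bound of course remains valid. The source of hardness differs
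as well. Nothing difficult is counted in our reductions: Every power index that
matters in them has a closed form. Nor does the hardness depend on small
differences in power. For the three indices, it is $\pspace$-hard to tell
whether one deletion can lift a player's final power from almost $0$ to
almost~$1$ or no single deletion can lift it at all (Corollary~\ref{cor:gap}).

In social choice, $\pspace$-completeness is known for online
control~\cite{hhr}, for equilibria of sequential plurality voting with
restricted ballots~\cite{elk}, and for two recursively defined rules, Stable
Voting~\cite{dpt} and the tournament equilibrium set~\cite{dt}. The inputs there
contain ballots or a tournament. Our input is just a list of weights, with no
order of moves, and any set of players holding less than half of the weight may
be removed in one step. The main task is to make the weights alone enforce a
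long sequence of small, meaningful deletions. We use two known ideas: encoding
quantified formulas as quantified subset sum instances~\cite{tra,fj}, and
enforcing an order of play by punishing deviations, as in the reductions of
Schaefer~\cite{sch}.

Section~\ref{sec:prelim} defines our problems and the construction shared by all
reductions. Section~\ref{sec:main} proves the theorems, and
Section~\ref{sec:concl} lists open questions. Some elementary estimates of power
indices are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $N$ be a finite set of players with positive integer weights $w(i)$, given
in binary. For $T\subseteq N$, let $w(T)=\sum_{i\in T}w(i)$. The weights are
\emph{generic} if distinct subsets of $N$ have distinct weights. We write $T+i$
for $T\cup\{i\}$ and $T-i$ for $T\setminus\{i\}$, and $[E]\in\{0,1\}$ for the
truth value of a statement~$E$.

\begin{definition}
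The \emph{weighted majority game} on a nonempty coalition $X\subseteq N$ is the
WVG with player set $X$ and quota $\lfloor w(X)/2\rfloor+1$. Thus $T\subseteq X$
\emph{wins in $X$} if $2w(T)>w(X)$, and it \emph{loses} otherwise. Player
$i\in X$ is \emph{pivotal} for $T\subseteq X-i$ if $T$ loses and $T+i$ wins
in~$X$. She is a \emph{dictator} of $X$ if $\{i\}$ wins in~$X$.
\end{definition}

\begin{definition}
For $i\in X$, let $\mathcal{P}_i$ be the family of coalitions for which $i$ is
pivotal in~$X$. The \emph{weight share}, the \emph{probabilistic} and the
\emph{normalized Penrose--Banzhaf index}, and the \emph{Shapley--Shubik index}
of $i$ in $X$ are, respectively,
\begin{gather*}
\omega(X,i)=\frac{w(i)}{w(X)},\qquad
\beta(X,i)=\frac{|\mathcal{P}_i|}{2^{|X|-1}},\qquad
\nb(X,i)=\frac{|\mathcal{P}_i|}{\sum_{j\in X}|\mathcal{P}_j|},\\
\varphi(X,i)=\sum_{T\in\mathcal{P}_i}\frac{|T|!\,(|X|-1-|T|)!}{|X|!}.
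\end{gather*}
All four are $0$ for $i\notin X$. Throughout, $\pi$ denotes one of these four
measures.
\end{definition}

\begin{definition}\label{def:stable}
A nonempty coalition $Y\subsetneq X$ \emph{$\pi$-dominates} $X$ if
\[
\{i\in Y \mid \pi(Y,i)>\pi(X,i)\}
\]
wins in~$X$. By induction on $|X|$, call $X$ \emph{$\pi$-stable} if no
$\pi$-stable coalition $\pi$-dominates it. The \emph{ultimate coalition}
$U_\pi(X)$ is $X$ if $X$ is $\pi$-stable. Otherwise it is the lightest
$\pi$-stable coalition that $\pi$-dominates $X$, with ties broken
lexicographically. The \emph{final power} of player $i$ is
\[
\pi^*(X,i)=\pi(U_\pi(X),i).
\]
We omit $\pi$ when it is clear from the context.
\end{definition}

Every deletion raises the weight shares of all remaining players, so
$Y\subsetneq X$ $\omega$-dominates $X$ exactly if $Y$ wins in~$X$. Hence the
$\omega$-stable coalitions are the self-enforcing coalitions of~\cite{aes08} for
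simple majority, and for generic weights $U_\omega(N)$ is the ultimate ruling
coalition. For the other measures, Definition~\ref{def:stable} follows the
recursive description of stable states under general payoffs in~\cite{aes12},
with deletions as the only transitions. We study the following problems.

\EP{$\pi$-Stability}{A weighted majority game with player set $N$.}
{Is $N$ $\pi$-stable?}

\EP{$\pi$-Survival}{A weighted majority game with player set $N$ and a player
$p\in N$.}{Is $p\in U_\pi(N)$?}

\EP{Farsighted-Control-by-Deleting-Players-to-Increase-$\pi$}
{A weighted majority game with player set $N$, a player $p\in N$, and a positive
integer $k<|N|$.}
{Is there a set $D\subseteq N-p$ with $1\le |D|\le k$ and
$\pi^*(N\setminus D,p)>\pi^*(N,p)$?}

The goals of nondecreasing, decreasing, nonincreasing, and maintaining use the
relations $\ge$, $<$, $\le$, and $=$ in place of~$>$. As in~\cite{kr-del}, the
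chair has to delete at least one player.

\begin{lemma}\label{lem:dictator}
Let $Y$ have a dictator~$g$.
\begin{enumerate}[label=(\alph*),nosep]
\item $Y$ is $\omega$-stable if and only if $Y=\{g\}$.
\item $\pi^*(Y,g)=1$, and $\pi^*(Y,i)=0$ for all $i\ne g$.
\item If $Y$ is $\pi$-stable, it $\pi$-dominates no coalition without a dictator.
\end{enumerate}
\end{lemma}

\begin{proof}
The coalitions that win in $Y$ are those containing~$g$. Singletons are stable,
so $U_\omega(Y)=\{g\}$, which gives (a) and, for $\omega$, also~(b). The other
three measures assign $1$ to $g$ and $0$ to everybody else. Since $g$ cannot
gain, $Y$ is stable for them, and (b) follows. For all four measures, $g$ is the
only player with positive power in a stable~$Y$. So only $g$ can gain from a
move to $Y$, which proves~(c).
\end{proof}

\begin{example}\label{ex}
Name the players by their weights, and take any of the four measures. All proper
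subcoalitions of $\{3,4,5\}$ have dictators, so $\{3,4,5\}$ is stable. It wins
in $\{3,4,5,10\}$, and all its members gain when $10$ is deleted; for instance,
$\beta$ rises from $1/4$ to~$1/2$. Thus $\{3,4,5,10\}$ is unstable. This is the
only proper subcoalition of $\{3,4,5,10,20\}$ that wins in it and has no
dictator, so $\{3,4,5,10,20\}$ is stable.
\end{example}

In Example~\ref{ex}, adding a player who is slightly lighter than all others
together negates stability. We will see that, by choosing her weight more
carefully, one can also test an inequality or apply a quantifier. The next
definition describes what we are going to compute in this way. Its parameter
$\rho$ will be $0$ for the weight share and $1$ for the three indices.

\begin{definition}\label{def:program}
Let $\rho\in\{0,1\}$. A \emph{$\rho$-program} consists of a finite set $I$ of
\emph{items} with nonnegative integer \emph{values} $d(e)$ and a sequence of
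instructions $\iota_1,\dots,\iota_m$. Each instruction is $\pick$ or $\test(c)$
for an integer $c\ge0$. We write $\nt$ for $\test(0)$ and require that every
$\pick$ is directly preceded by a~$\nt$. Items of value $0$ are called
\emph{fillers}.

Let $\nu_j$ be the number of picks among $\iota_{j+1},\dots,\iota_m$. For
$R\subseteq I$, let $d(R)=\sum_{e\in R}d(e)$. We define predicates $A_j$ on the
sets $R\subseteq I$ with $|R|=\nu_j$ by $A_0(R)=0$ and
\[
A_j(R)=
\begin{cases}
[\,d(R)\ge c \text{ and } A_{j-1}(R)=0\,] & \text{if }\iota_j=\test(c),\\
\rho\oplus[\,A_{j-1}(R+e)=1\text{ for some }e\in I\setminus R\,]
 & \text{if }\iota_j=\pick,
\end{cases}
\]
where $\oplus$ is addition modulo~$2$.
\end{definition}

Deciding whether a closed quantified Boolean formula in prenex form is true is
$\pspace$-complete, even if its matrix is in CNF with at most three literals per
clause~\cite{sm}. All our reductions start from this problem or from its
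complement, which is $\pspace$-complete as well.

\begin{lemma}\label{lem:program}
Given such a formula $\Psi$ and $\rho\in\{0,1\}$, one can compute in polynomial
time a $\rho$-program and an item $e^*$ with the following properties, where
$\ell=m-2$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\iota_\ell=\pick$, and the four instructions before it and the two after
it are~$\nt$.
\item $A_{\ell-1}(\{e\})=1$ if and only if $e=e^*$ and $\Psi$ is true.
\end{enumerate}
Both properties persist if further fillers are added to~$I$.
\end{lemma}

\begin{proof}
\emph{Numbers.} Add a new outermost existential variable together with the unit
clause that requires it to be true. For each clause, add two innermost
existential \emph{auxiliary} variables. Finally, insert unused variables so that
the prefix becomes $\exists x_1\forall x_2\cdots\exists x_r$ with $r$ odd. If
$x_i$ is auxiliary for clause $h$, let $a_i^0=0$ and $a_i^1=10^h$. Otherwise,
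let $a_i^b$ be the sum of $10^h$ over the clauses $h$ that are satisfied by
setting $x_i=b$. Let $\tau=3\sum_h10^h$. No carries occur in a sum
$\sum_ia_i^{b_i}$, and the auxiliary variables can complete the digit of a
clause to $3$ exactly if the clause is satisfied. Hence $\Psi$ is true if and
only if
\begin{equation}\label{eq:qss}
\exists b_1\,\forall b_2\cdots\exists b_r:\quad \sum_{i=1}^r a_i^{b_i}=\tau,
\end{equation}
and the equation never holds when $b_1=0$.

\emph{Items.} Let $M=1+\tau+\sum_{i,b}a_i^b$. The set $I$ consists of at least
one filler and of $r$ \emph{pairs} $\{e_i^0,e_i^1\}$ with
$d(e_i^b)=(r+i)M+a_i^b$. Let $e^*=e_1^1$, and put
\[
\sigma_i=M\sum_{h=1}^{i}(r+h),\qquad
C_i=[\,\sigma_{i-1}+M,\ \sigma_{i-1}+rM\,).
\]
For $1\le i\le r$ and $|R|=i$, define
\[
V_i(R)=
\begin{cases}
[\,d(R)\in C_i\,] & \text{if } d(R)<\sigma_i,\\
[\,V_{i+1}(R+e)=0\text{ for all }e\in I\setminus R\,]
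 & \text{if } d(R)\ge\sigma_i\text{ and } i<r,\\
[\,d(R)=\sigma_r+\tau\,] & \text{if } d(R)\ge\sigma_i\text{ and } i=r.
\end{cases}
\]
One may think of two opponents who take items in turn, with $V_i(R)=1$ meaning
that the one who took the $i$th item wins.

Call a set of $i$ items \emph{regular} if it contains one item from each of the
first $i$ pairs. Let $R$ be regular with $|R|=i-1$, and let $e\notin R$ be an
item outside pair~$i$. We claim that $V_i(R+e)=0$. Note that the numbers $a_h^b$
belonging to the items of $R+e$ sum to less than~$M$.
\begin{description}[nosep]
\item[Case 1:] If $e$ is a filler, then $d(R+e)<\sigma_{i-1}+M$. This value is
less than $\sigma_i$ and not in~$C_i$.
\item[Case 2:] If $e$ is in a pair $h<i$, then
$\sigma_{i-1}+(r+1)M\le d(R+e)<\sigma_i$. Again, this value is not in~$C_i$.
\item[Case 3:] If $e$ is in a pair $h>i$, then $i<r$ and
$d(R+e)\in C_{i+1}\subseteq[\sigma_i,\sigma_{i+1})$. So $V_{i+1}(R+e+f)=1$ for a
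filler~$f$.
\end{description}
This proves the claim. For regular $R$ of size $i<r$, it follows that $V_i(R)=1$
exactly if $V_{i+1}$ vanishes on both regular extensions of~$R$. On regular sets
of size $r$, the predicate $V_r$ tests the equation in~\eqref{eq:qss}. Since $r$
is odd, $V_1(\{e\})=1$ if and only if $e=e^*$ and $\Psi$ is true.

\emph{Instructions.} Suppose the instructions written so far compute a
predicate~$A$. Appending $\nt,\test(c)$ overwrites $A$ by $0$ on the sets with
$d(R)<c$ and leaves it unchanged elsewhere. Appending $\test(c),\nt$ overwrites
it by $1$ on these sets. Using decreasing thresholds, we can thus overwrite $A$
below any bound by a step function of $d(R)$, at the cost of two instructions
per step. This turns $A_0=0$ into~$V_r$. To obtain $V_i$ from $V_{i+1}$, append
$\nt,\nt,\pick$, append one more $\nt$ if $\rho=0$, and overwrite the result
below $\sigma_i$ by $[d(R)\in C_i]$. Once $V_1$ is reached, append $\nt$ four
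times, then $\pick$, and then $\nt$ twice. Exactly $i$ picks come after the
instruction that completes $V_i$, and $A_{\ell-1}=V_1$. The number of fillers
played no role.
\end{proof}

We now turn a program into a list of weights.

\begin{definition}\label{def:tower}
Take the $\rho$-program of Lemma~\ref{lem:program}. Let $z=m+1+2r$, and add
fillers until there are at least $20z+100$ of them. Let $c_j=c$ if
$\iota_j=\test(c)$, and $c_j=0$ if $\iota_j=\pick$. Put
\[
u=20\,\bigl(1+\max\{d(I),c_1,\dots,c_m\}\bigr).
\]
The \emph{$\rho$-tower} of $\Psi$ has as its players the items and $m+1$
\emph{giants} $g_0,\dots,g_m$, with the weights in Table~\ref{tab:tower}. For
$0\le j\le m$ and $R\subseteq I$, let
\[
X_j(R)=\{g_0,\dots,g_j\}\cup(I\setminus R),\qquad X_j=X_j(\emptyset).
\]
\end{definition}

\begin{table}[t]
\centering
\caption{The players of the $\rho$-tower and their weights}\label{tab:tower}
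\smallskip
\begin{tabular}{c|c}
\toprule
\textbf{Player} & \textbf{Weight}\\
\midrule
item $e\in I$ & $u-2d(e)$\\
\midrule
giant $g_0$ & $w(I)+1$\\
\midrule
giant $g_j$, $1\le j\le m$ &
$t_j+\sum_{i<j}w(g_i)$, \ where $t_j=w(I)-(\nu_j+2\rho)u+2c_j-1$\\
\bottomrule
\end{tabular}
\end{table}

The tower can be computed in polynomial time. Every item has a weight in
$(0.9u,u]$. There are more than $\nu_j+2$ fillers, each of weight $u$, so
$t_j>0$. In particular, every giant is heavier than all items together. For
$j\ge1$, define the \emph{slack} of $X_j(R)$ as the amount by which the other
members outweigh~$g_j$:
\begin{equation}\label{eq:slack}
\begin{split}
s_j(R)&=w(X_j(R))-2w(g_j)=w(I\setminus R)-t_j\\
&=(\nu_j+2\rho-|R|)\,u+\bigl(2(d(R)-c_j)+1\bigr).
\end{split}
\end{equation}
The slack is odd. The last summand in~\eqref{eq:slack} has absolute value less
than $0.1u$, and it is positive exactly if $d(R)\ge c_j$.

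\begin{lemma}\label{lem:structure}
Let $X=X_j(R)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $j=0$ or $s_j(R)<0$, then $g_j$ is a dictator of~$X$. Moreover, $g_j$ is
a dictator of every $Y\subseteq X$ that contains $g_j$ and misses some giant
$g_i$ with $i<j$.
\item Let $j\ge1$ and $s_j(R)>0$. Then $X$ has no dictator, and for
$T\subseteq X-g_j$,
\[
T+g_j\text{ loses in }X\iff X\setminus(T+g_j)\text{ wins in }X\iff 2w(T)<s_j(R).
\]
Such a set $T$ contains only items.
\item Let $j\ge1$ and $s_j(R)>0$. Every stable coalition that dominates $X$ has
no dictator and is either $X_j(R')$ with $R'\supsetneq R$ and $s_j(R')>0$, or
$X_{j-1}(R\cup T)$ with $T\subseteq I\setminus R$ and $2w(T)<s_j(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first statement is immediate. For the second,
\[
w(Y-g_j)\le\sum_{i<j}w(g_i)-w(g_0)+w(I)<w(g_j).
\]
(b) The heaviest member $g_j$ holds less than half of the weight. We have
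$2w(T+g_j)-w(X)=2w(T)-s_j(R)$, which is odd and thus nonzero. This gives the
equivalences. Since $s_j(R)<w(I)$, the set $T$ contains no giant.

(c) A stable coalition that dominates $X$ wins in $X$, and it has no dictator by
Lemma~\ref{lem:dictator}(c). Apply (a) if it contains $g_j$, and (b) if it does
not.
\end{proof}

The weights of the tower can be made generic. Number its players $1,\dots,n$ and
replace $w(i)$ by $2^nw(i)+2^{i-1}$. Distinct coalitions then have distinct
weights modulo $2^n$, and every strict inequality between the weights of two
coalitions is preserved. So dictators remain dictators. Also, for $j\ge1$, the
same coalitions win in $X_j(R)$ as before, because its original weight is odd.
The proofs below depend on the weights only through these facts. We therefore
work with Table~\ref{tab:tower}, and all conclusions carry over to generic
weights.

\section{Complexity of Farsighted Control by Deleting Players}\label{sec:main}

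We first classify the problems without a chair, beginning with the model
of~\cite{aes08}, and then turn to control. One upper bound serves for all of
them.

\begin{lemma}\label{lem:upper}
For all four measures, the stability, survival, and control problems defined in
Section~\ref{sec:prelim} are in $\pspace$.
\end{lemma}

\begin{proof}
Each measure is a ratio of integers of polynomial length, which can be computed
in polynomial space by enumerating coalitions. To test whether $X$ is stable,
enumerate all $Y\subsetneq X$, test whether $Y$ dominates $X$, and test
recursively whether $Y$ is stable. The recursion has depth at most $|X|$ and
uses polynomial space per level. Enumerating the candidates for $U_\pi(X)$ and
the sets $D$ takes polynomial space as well.
\end{proof}

\begin{theorem}\label{thm:share}
$\omega$-\textsc{Stability} and $\omega$-\textsc{Survival} are
$\pspace$-complete, even for generic weights and, in the case of
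$\omega$-\textsc{Survival}, even if $p$ is the heaviest player.
\end{theorem}

\begin{proof}
Given $\Psi$, construct its $0$-tower. We prove the following statements by
induction on~$j$.
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item If $|R|=\nu_j$, then $X_j(R)$ is stable if and only if $A_j(R)=1$.
\item If $\iota_j=\nt$, $|R|=\nu_j$, and $A_j(R)=0$, then
$U(X_j(R))=X_{j-1}(R)$.
\item If $\iota_j=\nt$ and $|R|=\nu_j-1$, then the stable coalitions that
dominate $X_j(R)$ are the stable ones among $X_{j-1}(R)$ and the coalitions
$X_j(R+e)$ with $e\in I\setminus R$. Moreover, $X_j(R)$ is stable if and only if
$A_j(R+e)=0$ for all $e\in I\setminus R$.
\end{enumerate}

Let $|R|=\nu_j$. If $j=0$ or $d(R)<c_j$, then $A_j(R)=0$, and $X_j(R)$ has a
dictator and is unstable by Lemma~\ref{lem:dictator}(a). Otherwise,
$0<s_j(R)<0.1u$, so every item is heavier than the slack. By
Lemma~\ref{lem:structure}(c), the only candidate for a stable dominating
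coalition is $X_{j-1}(R)$, and this coalition does win in~$X_j(R)$. Hence
\begin{equation}\label{eq:flip}
X_j(R)\text{ is stable}\iff X_{j-1}(R)\text{ is unstable}.
\end{equation}
If $\iota_j$ is a test, then \eqref{eq:flip} and (W1) for $j-1$ give (W1) and
(W2) for~$j$. If $\iota_j=\pick$, then $\iota_{j-1}=\nt$ and $|R|=\nu_{j-1}-1$.
By \eqref{eq:flip} and (W3) for $j-1$, the coalition $X_j(R)$ is stable exactly
if $A_{j-1}(R+e)=1$ for some~$e$. This is~(W1).

Now let $\iota_j=\nt$ and $|R|=\nu_j-1$, so that $u<s_j(R)<1.1u$. Deleting two
items makes the slack negative, and $2w(e)>s_j(R)$ for every item~$e$. So
Lemma~\ref{lem:structure}(c) leaves only the candidates listed in (W3), and all
of them win in $X_j(R)$. It remains to prove the equivalence in~(W3).

\smallskip\noindent\textit{Only if:}\quad
If $A_j(R+e)=1$ for some $e$, then $X_j(R+e)$ is stable by (W1), so $X_j(R)$ is
unstable.

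\smallskip\noindent\textit{If:}\quad
Let $A_j(R+e)=0$ for all~$e$. Then no $X_j(R+e)$ is stable. Fix any
$e\in I\setminus R$. Since $\iota_j=\nt$, we have $A_{j-1}(R+e)=1$, so
$X_{j-1}(R+e)$ is stable. It wins in $X_{j-1}(R)$ because $w(e)<w(g_0)$. Thus
$X_{j-1}(R)$ is unstable as well. No candidate is stable, so $X_j(R)$ is stable.

\smallskip
This completes the induction. By Lemma~\ref{lem:program}, $A_m(\emptyset)=1$ if
and only if $\Psi$ is true. Let $N=X_m$. If $\Psi$ is true, then $N$ is stable by
(W1), and its heaviest player $g_m$ survives. If $\Psi$ is false, then
$U(N)=N-g_m$ by~(W2). Membership in $\pspace$ is Lemma~\ref{lem:upper}.
\end{proof}

Theorem~\ref{thm:share} can also be read as a statement about a take-away game.
Two opponents are given a list of positive integers. In turn, each removes a
nonempty sublist whose sum is less than half of the current total, and whoever
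cannot move loses. The $\omega$-stable coalitions are exactly the positions that
are lost for the mover, so deciding the winner is $\pspace$-complete.

For the three indices, the $0$-tower does not work. The step from $X_j(R)$ to
$X_j(R+e)$ in (W3) needs the vote of $g_j$, but it lowers her index. The
$1$-tower has $2u$ more slack, which allows the other players to take this step
against her will. The extra slack also makes further deletions feasible, and we
have to show that these are voted down or lead to unstable coalitions. To this
end, we compare the indices in the following games.

\begin{definition}
For $n\ge100$ and $0\le\kappa\le n-2$, the game $\Gamma(n,\kappa)$ has one
\emph{apex player}, $\kappa$ \emph{light} players, and $n-1-\kappa$ \emph{heavy}
players. A coalition containing the apex player loses exactly if it consists of
her and at most one light player. Any other coalition wins exactly if its
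complement loses. The game is \emph{dense} if $\kappa\ge0.95n$ and \emph{sparse}
if $\kappa\le0.05n$. For $\pi\in\{\beta,\nb,\varphi\}$, let $P(n,\kappa)$,
$L(n,\kappa)$, and $H(n,\kappa)$ be the index of the apex player, of a light
player, and of a heavy player, respectively.
\end{definition}

Note that $\Gamma(n,0)$ is the classical apex game. The next lemma is proved in
the appendix.

\begin{lemma}\label{lem:compare}
Let $\pi\in\{\beta,\nb,\varphi\}$, and let all games below have at least $100$
players.
\begin{enumerate}[label=(\alph*),nosep]
\item $0<H(n,\kappa)\le4/n$ and $1-4/n\le P(n,\kappa)<1$. If $\kappa\ge1$, then
$L(n,\kappa)<H(n,\kappa)$.
\item If $\Gamma(n,\kappa)$ and $\Gamma(n',\kappa')$ are dense and $(n',\kappa')$
is one of $(n-1,\kappa)$, $(n-1,\kappa-1)$, and $(n-2,\kappa-1)$, then
$H(n',\kappa')>H(n,\kappa)$ and $L(n',\kappa')>L(n,\kappa)$.
\item If $\Gamma(n,\kappa)$ is dense, $\Gamma(n',\kappa')$ is sparse, and
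$n'\ge n-3$, then $H(n',\kappa')<L(n,\kappa)$.
\item $P(n-1,0)<P(n,0)$. If $\Gamma(n,\kappa)$ is dense, then
$P(n,\kappa)<P(n-1,0)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:index}
For each $\pi\in\{\beta,\nb,\varphi\}$, the problems $\pi$-\textsc{Stability} and
$\pi$-\textsc{Survival} are $\pspace$-complete, even for generic weights and, in
the case of $\pi$-\textsc{Survival}, even if $p$ is the heaviest player.
\end{theorem}

\begin{proof}
Given $\Psi$, construct its $1$-tower. We first identify the game on a coalition
$X_j(R)$ that has no dictator and satisfies $|R|\ge\nu_j-1$. Here $j\ge1$, and
\eqref{eq:slack} gives $0<s_j(R)<3.1u$ and $|R|\le\nu_j+2\le z$. So the
coalition contains at least $19z+100$ fillers and at most $z$ other players.
Every set $T$ of two items has $2w(T)>3.6u$. By Lemma~\ref{lem:structure}(b), the
game on $X_j(R)$ is therefore some $\Gamma(n,\kappa)$. Its apex player is $g_j$,
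and its light players are the items $e$ with $2w(e)<s_j(R)$. There are three
cases.
\begin{description}
\item[Case 1:] $|R|=\nu_j-1$, or $|R|=\nu_j$ and $d(R)\ge c_j$. Then
$s_j(R)>2u$, all items are light, and the game is dense.
\item[Case 2:] $|R|=\nu_j$ and $d(R)<c_j$. Then $s_j(R)<2u$, all fillers are
heavy, and the game is sparse.
\item[Case 3:] $|R|\in\{\nu_j+1,\nu_j+2\}$. Then $s_j(R)<1.1u$, and the game is
the sparse game $\Gamma(n,0)$.
\end{description}
We call the coalition \emph{dense} or \emph{sparse} accordingly. Coalitions with
a dictator are neither. Let $X=X_j(R)$ be dense. We need two facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If a dense coalition $Y$ results from $X$ by deleting $g_j$, one item, or
both, then $Y$ dominates~$X$.
\item No sparse coalition $Y\subsetneq X$ with $|Y|\ge|X|-3$ dominates~$X$.
\end{enumerate}
In (F1), light players stay light, and heavy players stay heavy or become the
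apex player. By Lemma~\ref{lem:compare}(a) and~(b), all members of $Y-g_j$ gain.
They win in $X$, since they lack only $g_j$ and at most one light player. In
(F2), every member of $Y$ other than its apex player is light or heavy in $X$,
and loses power by Lemma~\ref{lem:compare}(a) and~(c). So at most one player
gains, and $X$ has no dictator.

We now prove the following statements by induction on~$j$.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item If $|R|=\nu_j$ and $X_j(R)$ is dense, then the stable coalitions that
dominate it are exactly the $X_{j-1}(R')$ with $R'\supseteq R$,
$|R'|=\nu_{j-1}$, and $A_{j-1}(R')=1$.
\item If $|R|=\nu_j$, then $X_j(R)$ is dense and stable if and only if
$A_j(R)=1$.
\item If $\iota_j=\nt$ and $|R|=\nu_j-1$, then $X_j(R)$ is unstable.
\end{enumerate}

Let $|R|=\nu_j$. If $j=0$ or $d(R)<c_j$, then $A_j(R)=0$ and $X_j(R)$ is not
dense, so (P1) and (P2) hold. Otherwise, $X_j(R)$ is dense, and we go through the
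candidates of Lemma~\ref{lem:structure}(c). Those of the form $X_j(R')$ fall
under Case~3 and are excluded by~(F2). The others are $X_{j-1}(R)$ and the
coalitions $X_{j-1}(R+e)$, provided they have no dictator. Each of these is dense
or sparse, and by (F1) and (F2) it dominates $X_j(R)$ exactly if it is dense. If
$\iota_j$ is a test, no $X_{j-1}(R+e)$ is dense. If $\iota_j=\pick$, then
$X_{j-1}(R)$ is unstable by (P3) for $j-1$. In both cases, only the sets $R'$ of
size $\nu_{j-1}$ remain, and (P2) for $j-1$ gives~(P1). Comparing (P1) with
Definition~\ref{def:program} for $\rho=1$ gives~(P2).

For (P3), note that $X_j(R)$ is dense, and fix any $e\in I\setminus R$. Since
$\iota_j=\nt$, one of $A_j(R+e)$ and $A_{j-1}(R+e)$ equals~$1$. By (P2), one of
$X_j(R+e)$ and $X_{j-1}(R+e)$ is dense and stable, and by (F1) it dominates
$X_j(R)$.

This completes the induction. By Lemma~\ref{lem:program}, $A_m(\emptyset)=1$ if
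and only if $\Psi$ is false. The coalition $N=X_m$ is dense. If $\Psi$ is false,
it is stable by (P2), and $g_m$ survives. If $\Psi$ is true, it is unstable, and
$U(N)=N-g_m$ by~(P1). Membership in $\pspace$ is Lemma~\ref{lem:upper}.
\end{proof}

The chair needs nobody's vote, so she can also make deletions that the players
would reject. The following proof accounts for all of them.

\begin{theorem}\label{thm:control}
For each $\pi\in\{\omega,\beta,\nb,\varphi\}$ and each of the goals of
increasing, nondecreasing, decreasing, nonincreasing, and maintaining a player's
final power, farsighted control by deleting players from weighted majority games
is $\pspace$-complete, even for $k=1$ and generic weights.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:upper}. For hardness, we use the $0$-tower of $\Psi$
if $\pi=\omega$, and the $1$-tower otherwise. We set $k=1$ and choose $N$ and $p$
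as in Table~\ref{tab:control}. We now verify the last column of this table. We
repeatedly use that deleting a giant $g_i$ with $i<j$ from $X_j$ gives final
power $1$ to $g_j$ and $0$ to everybody else, by
Lemmas~\ref{lem:structure}(a) and~\ref{lem:dictator}(b).

\begin{table}[t]
\centering
\caption{The instances in the proof of Theorem~\ref{thm:control}}
\label{tab:control}
\smallskip\small
\begin{tabular}{c|c|l|c|c|c}
\toprule
\textbf{Case} & \textbf{Measure} & \textbf{Goals} & $N$ & $p$ &
\textbf{``Yes'' iff $\Psi$ is}\\
\midrule
1 & $\omega$ & decrease, nonincrease, maintain & $X_{\ell-2}$ & $g_{\ell-2}$ & true\\
\midrule
2 & $\omega$ & increase & $X_{\ell+2}$ & $g_{\ell}$ & true\\
  &          & nondecrease & $X_{\ell+2}$ & $g_{\ell+1}$ & false\\
\midrule
3 & $\beta,\nb,\varphi$ & nonincrease, maintain & $X_\ell$ & $g_\ell$ & true\\
  &          & nondecrease & $X_\ell$ & $g_{\ell-1}$ & true\\
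  &          & decrease & $X_\ell$ & $e^*$ & false\\
\midrule
4 & $\beta,\nb,\varphi$ & increase & $X_{\ell+1}$ & $g_{\ell-1}$ & true\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Case 1:}
Let $j=\ell-2$. Then $\nu_j=\nu_{j-1}=1$ and $\iota_j=\iota_{j-1}=\nt$. By
Lemma~\ref{lem:program},
\[
A_{j-1}(\{e\})=1-A_j(\{e\})=[\,e=e^*\text{ and }\Psi\text{ is true}\,].
\]
Suppose $\Psi$ is false. By (W1) and (W3), the stable coalitions that dominate
$N$ are $X_{j-1}$ and all $N-e$ with $e\in I$. The lightest is $X_{j-1}$, so
$\omega^*(N,p)=0$. Deleting an item leaves a stable coalition that contains $p$,
and deleting a giant makes $p$ a dictator. Thus every deletion increases $p$'s
final power, and none of the three goals can be reached.

Suppose $\Psi$ is true. Then $X_{j-1}$ is unstable, and $N-e$ is stable exactly
for the items $e\ne e^*$. So $U(N)=N-e$ for one of these items, and deleting it
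maintains $p$'s final power, which is positive. By (W2), deleting $e^*$ lowers it
to~$0$. All three goals can be reached.

\medskip\noindent\textbf{Case 2:}
Since $\nu_{\ell+2}=0$, deleting any player other than $g_{\ell+2}$ makes
$g_{\ell+2}$ a dictator and leaves $p$ with final power~$0$. Deleting
$g_{\ell+2}$ leaves $X_{\ell+1}$. We use (W1) and~(W2).

If $\Psi$ is true, then $U(N)=N$ and $U(X_{\ell+1})=X_\ell$. So the final power
of $g_\ell$ can be increased, while every deletion of another player lowers that
of $g_{\ell+1}$ to~$0$. If $\Psi$ is false, then
$U(N)=U(X_{\ell+1})=X_{\ell+1}$. So the final power of $g_\ell$ cannot be
increased, while that of $g_{\ell+1}$ can be maintained.

\medskip
For the remaining cases, we first determine what happens in the $1$-tower when
the chair deletes an item $e$ from $X_j$, where $j\in\{\ell,\ell+1\}$. As
$\nu_j=0$, the slack of $X_j-e$ lies between $u$ and $1.1u$, so the game on
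$X_j-e$ is an apex game. The candidates of Lemma~\ref{lem:structure}(c) are
$X_{j-1}-e$ and the coalitions $X_j-e-e'$ for a second item~$e'$. The games on
the latter are smaller apex games, in which $g_j$ has less power by
Lemma~\ref{lem:compare}(d). Thus neither $g_j$ nor $e'$ gains, and the remaining
players do not win in $X_j-e$. Hence
\begin{equation}\label{eq:item}
U(X_j-e)\in\{X_j-e,\ X_{j-1}-e\}\qquad\text{for } j\in\{\ell,\ell+1\}.
\end{equation}
The coalition $X_{\ell-1}-e$ is dense and wins in $X_\ell-e$, and all its members
gain by Lemma~\ref{lem:compare}(a) and~(c). So it dominates $X_\ell-e$. By (P2)
and Lemma~\ref{lem:program},
\begin{equation}\label{eq:item2}
U(X_\ell-e)=
\begin{cases}
X_{\ell-1}-e^* & \text{if $e=e^*$ and $\Psi$ is true},\\
X_\ell-e & \text{otherwise}.
\end{cases}
\end{equation}
Let $\Gamma(n,\kappa)$ be the game on $X_\ell$, which is dense. By (P1), we have
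$U(X_\ell)=X_{\ell-1}-e^*$ if $\Psi$ is true, and $U(X_\ell)=X_\ell$ if $\Psi$ is
false.

\medskip\noindent\textbf{Case 3:}
Suppose $\Psi$ is true. By~\eqref{eq:item2}, $U(N-e^*)=U(N)$, so deleting $e^*$
maintains the final power of $g_\ell$ and of $g_{\ell-1}$. The final power of
$e^*$ is $0$ and cannot be decreased.

Suppose $\Psi$ is false, so that $N$ is stable. By~\eqref{eq:item2}, deleting an
item leaves a stable coalition with the game $\Gamma(n-1,0)$. We consider the
three choices of~$p$.
\begin{itemize}
\item The final power of $g_\ell$ is $P(n,\kappa)$. A deletion changes it to
$P(n-1,0)$ or to~$1$. Both are larger by Lemma~\ref{lem:compare}(d) and~(a).
\item The final power of $g_{\ell-1}$ is $H(n,\kappa)>0$. Deleting an item lowers
it to $H(n-1,0)$ by Lemma~\ref{lem:compare}(c) and~(a). Deleting a giant other
than $g_\ell$ lowers it to~$0$. Deleting $g_\ell$ leaves $X_{\ell-1}$, which is
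unstable by~(P3). By Lemma~\ref{lem:structure}(c), a stable coalition that
dominates $X_{\ell-1}$ and contains $g_{\ell-1}$ would be $X_{\ell-1}(R')$ with
$1\le|R'|\le3$. But $|R'|=1$ is excluded by (P2), and $|R'|\ge2$ by~(F2). So this
deletion, too, lowers her final power to~$0$.
\item The final power of $e^*$ is $L(n,\kappa)>0$, and deleting $g_0$ lowers it
to~$0$.
\end{itemize}

\noindent\textbf{Case 4:}
If $\Psi$ is true, then $N$ is stable by (P2), and $p$ is a heavy player in it.
Deleting $g_{\ell+1}$ leads to $U(X_\ell)=X_{\ell-1}-e^*$, where $p$ is the apex
player. This increases her final power by Lemma~\ref{lem:compare}(a).

If $\Psi$ is false, then $U(N)=X_\ell$ by (P1), so $\pi^*(N,p)=H(n,\kappa)$.
Deleting $g_{\ell+1}$ does not change this value, and deleting another giant
lowers it to~$0$. By~\eqref{eq:item}, deleting an item changes it to $H(n,0)$ or
$H(n-1,0)$. Both are smaller by Lemma~\ref{lem:compare}(c) and~(a). So no
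deletion increases $p$'s final power.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $\pi\in\{\beta,\nb,\varphi\}$ and $0<\varepsilon<1/2$ be fixed. Given a
weighted majority game and a player $p$, it is $\pspace$-hard to distinguish the
case where deleting one other player raises $p$'s final power from less than
$\varepsilon$ to more than $1-\varepsilon$ from the case where no deletion of one
other player raises it.
\end{corollary}

\begin{proof}
Use more than $4/\varepsilon$ fillers in Case~4 of the proof of
Theorem~\ref{thm:control}, and apply Lemma~\ref{lem:compare}(a).
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that it is $\pspace$-complete to predict who remains in a weighted
majority game whose players can delete each other. This holds in the model of
Acemoglu, Egorov, and Sonin~\cite{aes08} and also for players who care about one
of the three standard power indices. Control by deleting players, which is in
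$\np^{\PP}$ as long as the players are passive, becomes $\pspace$-complete for
all five goals once their reaction is taken into account.

These are worst-case results, and they use large weights. For the weight share,
long plays are impossible without large weights: If $Y\subsetneq X$ are both
$\omega$-stable, then $w(Y)\le w(X)/2$, so the winner of the take-away game needs
only $O(\log w(N))$ moves. This argument does not apply to the three indices,
and we leave the complexity for weights in unary open for all four measures.

The model of~\cite{aes08} also allows a supermajority quota $\alpha\,w(X)$ with
$1/2<\alpha<1$. Since we treat $\alpha=1/2$, the problems are $\pspace$-hard
when $\alpha\in[1/2,1)$ is part of the input. Our tower does not cover a fixed
$\alpha>1/2$, because it needs a player who is almost a dictator and can
nevertheless be deleted. Another question is the complexity of the corresponding
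problems when the players may vote to add players as well as to delete them.

\appendix

\section{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
In $\Gamma(n,\kappa)$, a coalition wins exactly if its complement loses. Hence a
player is pivotal for a set of other players exactly if she is pivotal for the
complementary set of other players, and the two sets have the same coefficient
in the Shapley--Shubik index. Among the coalitions that contain the apex player,
a heavy player is pivotal for one of size $1$ and for $\kappa$ of size~$2$, and a
light player is pivotal for $\kappa-1$ of size~$2$. The apex player is pivotal
for all sets of other players except the empty set, the $\kappa$ light
singletons, and their complements. This gives the following values.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|ccc}
 & H(n,\kappa) & L(n,\kappa) & 1-P(n,\kappa)\\ \hline
\beta & \dfrac{2(\kappa+1)}{2^{n-1}} & \dfrac{2(\kappa-1)}{2^{n-1}}
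 & \dfrac{2(\kappa+1)}{2^{n-1}}\\
\varphi & \dfrac{2(n-2)+4\kappa}{n(n-1)(n-2)} & \dfrac{4(\kappa-1)}{n(n-1)(n-2)}
 & \dfrac2n+\dfrac{2\kappa}{n(n-1)}
\end{array}
\]
There is at least one heavy player, so the values of $\beta$ sum to a number
between $1$ and $1+2n^2/2^{n-1}$. For $n\ge100$, every player therefore satisfies
\begin{equation}\label{eq:norm}
0.99\,\beta\le\nb\le\beta.
\end{equation}

(a) For $\beta$ and $\varphi$, the claims can be read off the table. For $\nb$,
normalization preserves the inequality $L<H$. Moreover, $1-P(n,\kappa)$ is the
sum of the indices of the other players, which is positive and at most
$2n^2/2^{n-1}\le4/n$.

(b) For $\beta$, both $H$ and $L$ are multiplied by at least
$2(\kappa-2)/(\kappa-1)>1.9$. By~\eqref{eq:norm}, this also settles~$\nb$. For
$\varphi$, the common denominator is multiplied by at most $1-3/n$. The numerator
of $H$ is at least $5n$ and drops by at most~$8$. The numerator of $L$ is at
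least $2n$ and drops by at most~$4$. So each numerator is multiplied by at least
$1-2/n$, and both indices increase.

(c) We have $\kappa'+1\le0.06n'$ and $\kappa-1\ge0.94n$. Since $x/2^x$ decreases
for $x\ge2$, we obtain for $\beta$ that
\[
H(n',\kappa')\le\frac{0.12\,n'}{2^{n'-1}}\le\frac{0.96\,n}{2^{n-1}}
\qquad\text{and}\qquad
L(n,\kappa)\ge\frac{1.88\,n}{2^{n-1}}.
\]
By~\eqref{eq:norm}, this also settles~$\nb$. For $\varphi$,
\[
H(n',\kappa')\le\frac{2.2}{(n'-1)(n'-2)}\le\frac{2.2}{(n-4)(n-5)}<\frac{2.5}{n^2}
\qquad\text{and}\qquad
L(n,\kappa)\ge\frac{3.76}{n^2}.
\]

(d) For $\beta$ and $\varphi$, the table shows that $P(n,\kappa)$ strictly
decreases in $\kappa$ and that $P(n-1,0)=P(n,1)$. Both claims follow. For $\nb$,
the indices sum to~$1$. So \eqref{eq:norm} gives
\[
1-P(n-1,0)=(n-2)H(n-1,0)\ge0.99\cdot\frac{4(n-2)}{2^{n-1}}
>\frac{2(n-1)}{2^{n-1}}\ge1-P(n,0).
\]
If $\Gamma(n,\kappa)$ is dense, then (a) and (c) give
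\[
1-P(n,\kappa)\ge(n-1)L(n,\kappa)>(n-2)H(n-1,0)=1-P(n-1,0).\qedhere
\]
\end{proof}

\end{document}
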